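# A one-variation proof of the local minimum principle for deep reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Reinforcement Learning with a policy whose neural network is modeled by an ODE. Gottschalk, Burger and Gerdts showed that locally optimal weights satisfy a minimum principle at almost every depth. Their argument combines Fréchet derivatives in function spaces, the Fritz–John conditions and needle variations. We give a short, self-contained proof that needs none of these. The ODE is expanded for one trajectory at a time. The objective function is then differentiated in a single direction, a damped projected gradient step. At a local minimum this step has to vanish, which is the assertion. An example clarifies the meaning of the integrability assumption.

**MSC:** 49K15; 90C40; 93E35

**Keywords:** Reinforcement learning; Optimal control; Local minimum principle; Projection

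## 1 Introduction

Necessary optimality conditions have been a central tool of optimal control since the maximum principle [1]. They became available for deep learning through the observation that a residual network is a discretized ODE whose controls are the weights (see e.g. [2]).

The authors of [3] bring this viewpoint to Reinforcement Learning (RL). There, one control acts on infinitely many ODEs, one for each trajectory of a Markov Decision Process, and it also determines the distribution of these trajectories. The main result, [3, Theorem 3], is a local minimum principle for this problem.

Our aim is an elementary proof of that theorem. It consists of one lemma, which follows from Gronwall's inequality and the product rule, and one variation of the optimal control. No result of [3] is used.

## 2 Reinforcement learning

### 2.1 Trajectories and policy

We recall the setting of [3]. States and actions lie in Borel subsets of Euclidean spaces. The set of trajectories $\tau=x_0u_0x_1\dots x_n$ is denoted by $H_n$. The vector $\tau^x\in\mathbb R^N$ collects the states of $\tau$, and $R(\tau)$ is its total reward. For an initial density $p_0$, a transition density $p$ and action densities $\rho(\cdot|z_k)$ with parameters $z=(z_0,\dots,z_n)\in\mathbb R^N$, we set:

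$$P(\tau|z):=p_0(x_0)\prod_{k=0}^{n-1}p(x_{k+1}|x_k,u_k)\,\rho(u_k|z_k). \tag{1}$$

The parameters are generated by an ODE on $I=[s_0,s_f]$. For $x\in\mathbb R^N$ and $\theta\in L^\infty=L^\infty(I,\mathbb R^{n_\theta})$, let $\mathcal F(x,\theta)$ be the solution of:

$$\dot z=f(z,\theta)\quad\text{a.e. on }I,\qquad z(s_0)=x. \tag{2}$$

In [3], one has $\theta=(W,b)$, and $f$ consists of the blocks $\sigma(Wz_k+b)$ with a smooth Lipschitz activation function $\sigma$. Under the control $\theta$, the trajectories have the probability density:

$$P_\theta(\tau):=P\big(\tau\,|\,\mathcal F(\tau^x,\theta)(s_f)\big).$$

### 2.2 Optimization problem and assumptions

Let $U\subseteq\mathbb R^{n_\theta}$. A control $\theta\in L^\infty$ is *admissible* if $\theta(s)\in U$ a.e. We use bounded Borel representatives, with all values in $U$ in the admissible case. The problem reads:

$$\text{minimize}\quad J(\theta):=-\int_{H_n}R(\tau)P_\theta(\tau)\,d\tau\quad\text{over all admissible }\theta. \tag{3}$$

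Local minima refer to the $L^\infty$-norm, $|\cdot|$ is the Euclidean norm, and gradients are row vectors. We need only the following consequences of the standing assumptions in [3]:

1. $R$ is measurable and bounded,
2. $f$ is continuously differentiable, and $f_z$ is bounded on $\mathbb R^N\times K$ for each bounded set $K$, and
3. $P(\tau|z)\ge0$ is measurable in $\tau$ and differentiable in $z$.

By the second property and the Picard–Lindelöf theorem, $\mathcal F$ is well-defined.

The theorem has one further assumption. It concerns the derivative of the density at $\theta$ in a direction $\eta\in L^\infty$:

$$P'_\theta(\tau)\eta:=\frac{d}{d\varepsilon}P_{\theta+\varepsilon\eta}(\tau)\Big|_{\varepsilon=0}=\nabla_zP(\tau|z)\big|_{z=\mathcal F(\tau^x,\theta)(s_f)}\,\delta z(s_f). \tag{4}$$

Here, $\delta z(s_f)$ is the corresponding derivative of $\mathcal F(\tau^x,\cdot)(s_f)$, whose existence is proved in Lemma 1 below. In [3], the supremum over $\theta$ of the modulus of the last expression is assumed to be integrable, and no direction is specified. The assumption can therefore be read in operator norm or direction by direction:

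**(N)** There is an integrable function $M$ with $\|P'_\theta(\tau)\|\le M(\tau)$ for all admissible $\theta$.

**(D)** For each $\eta\in L^\infty$, there is an integrable function $M_\eta$ with $|P'_\theta(\tau)\eta|\le M_\eta(\tau)$ for all admissible $\theta$.

Clearly, (N) implies (D). Our proof covers both readings at once.

## 3 Optimal control problems with a shared control

Before we turn to the proof, we describe the known approaches. The proof in [3] has five stages:

1. Fréchet-differentiability of $\mathcal F$, together with the linearized ODE, is imported from [4].
2. Fréchet-differentiability of $J$ is deduced.
3. The Fritz–John theorem in Banach spaces yields a variational inequality.
4. The linearized ODE is eliminated by means of the adjoint ODE.
5. The inequality is localized by needle variations, which requires a second limit under the expected value.

The framework is developed further in the thesis [5], whose full text we have not consulted.

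Related conditions are known for other problems in which many ODEs share one control. The authors of [6] use needle variations, those of [7] use a multiplier theorem in spaces of measures, and general average cost problems are treated in [8]. In [9], a gradient formula for finitely many policy parameters is obtained realization by realization and then averaged by dominated convergence.

Closest to our argument is the first-variation formula of Feng and Lu [10, Lemma 3.4]. They introduce the linearized state and estimate its distance from the true increment uniformly over the ensemble. For this, they assume a compact control set, bounded initial values and twice continuously differentiable data. Problem (3) need not have these properties.

The ideas we build on are classical. Lemma 1 is an increment formula in the spirit of Rozonoer [11], and the logarithmic derivative of the density is the device behind REINFORCE [12]. The equivalence between variational inequalities and projection formulas is standard [13]. Testing with the projected point appears, for box constraints, e.g. in [14, Appendix B.6]. Our contribution is an arrangement of these ideas, with a damping weight, in which no linearized ODE is solved and no ODE estimate has to be uniform in $\tau$.

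## 4 Derivation of the necessary optimality conditions

### 4.1 Basic results

For a nonempty closed convex set $U$, the Euclidean projection $\mathcal P_U$ is continuous and satisfies (see [13, Chap. I]):

$$\big(\mathcal P_U(y)-y\big)^T\big(v-\mathcal P_U(y)\big)\ge0,\qquad\forall y\in\mathbb R^{n_\theta},\ v\in U. \tag{5}$$

The following lemma contains everything we need about perturbations of the ODE.

**Lemma 1** *Let $x\in\mathbb R^N$, $\theta,\eta\in L^\infty$ and $z=\mathcal F(x,\theta)$. Let the matrix function $\Phi$ solve $\dot\Phi=-\Phi f_z(z,\theta)$ with $\Phi(s_f)=\mathrm{Id}$. Then:*

$$\frac{d}{d\varepsilon}\mathcal F(x,\theta+\varepsilon\eta)(s_f)\Big|_{\varepsilon=0}=\int_I\Phi\, f_\theta(z,\theta)\,\eta\,ds.$$

*Proof* For $|\varepsilon|\le1$, the increment $w:=\mathcal F(x,\theta+\varepsilon\eta)-z$ satisfies $w(s_0)=0$ and

$$\dot w=f(z+w,\theta+\varepsilon\eta)-f(z,\theta).$$

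Adding and subtracting $f(z,\theta+\varepsilon\eta)$, we obtain $|\dot w|\le C(|w|+|\varepsilon|)$ from assumption 2, with $C$ independent of $s$ and $\varepsilon$. Gronwall's inequality gives $|w|\le e^{C(s_f-s_0)}|\varepsilon|$. Since the derivative of $f$ is uniformly continuous on bounded sets, it follows that

$$\frac{d}{ds}(\Phi w)=\Phi\,\big(\dot w-f_z(z,\theta)w\big)=\varepsilon\,\Phi f_\theta(z,\theta)\eta+o(\varepsilon),$$

uniformly for a.e. $s\in I$. We integrate over $I$. The left-hand side yields $w(s_f)$, which proves the claim. □

### 4.2 Necessary optimality conditions

Given $\hat\theta$ and $\tau$, we write $z_\tau:=\mathcal F(\tau^x,\hat\theta)$. Expected values refer to the density $P_{\hat\theta}$. Whenever $P_{\hat\theta}(\tau)>0$, and hence almost surely, the adjoint variable is defined by:

$$\dot\lambda_\tau^T=-\lambda_\tau^Tf_z(z_\tau,\hat\theta),\qquad\lambda_\tau^T(s_f)=-\nabla_z\log P(\tau|z)\big|_{z=z_\tau(s_f)}. \tag{6}$$

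The minimum principle is a statement about the row vector:

$$G(s):=\mathbb E\big[R(\tau)\,\lambda_\tau^T(s)\,f_\theta\big(z_\tau(s),\hat\theta(s)\big)\big].$$

**Theorem 1** ([3, Theorem 3]) *Let $U$ be closed and convex, and let $\hat\theta$ be a local minimum of (3). Under* (N)*, for almost every $s\in I$ the expected value $G(s)$ exists and*

$$G(s)\big(v-\hat\theta(s)\big)\ge0,\qquad\forall v\in U. \tag{7}$$

*Under the weaker assumption* (D)*, inequality (7) still holds for almost every $s$ at which $G(s)$ exists.*

The last clause only asks that (7) be meaningful. Section 5 shows that it cannot be omitted.

*Proof* First, we rewrite $G$. Let $\Phi_\tau$ be the matrix function of Lemma 1 for $(\tau^x,\hat\theta)$, and define:

$$g(\tau,s):=\nabla_zP\big(\tau|z_\tau(s_f)\big)\,\Phi_\tau(s)\,f_\theta\big(z_\tau(s),\hat\theta(s)\big).$$

This function is jointly measurable, because $z_\tau$ and $\Phi_\tau$ are limits of Picard iterates and $\nabla_zP$ is a limit of difference quotients. Lemma 1 and the chain rule give:

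$$P'_{\hat\theta}(\tau)\eta=\int_Ig(\tau,s)\eta(s)\,ds. \tag{8}$$

If $P_{\hat\theta}(\tau)>0$, then (6) yields $\lambda_\tau^T=\lambda_\tau^T(s_f)\Phi_\tau$ and thus $P_{\hat\theta}\,\lambda_\tau^Tf_\theta=-g$. If $P_{\hat\theta}(\tau)=0$, then $z_\tau(s_f)$ minimizes $P(\tau|\cdot)$ and thus $g=0$. Therefore, $G(s)$ exists precisely on the set $E:=\{s\in I: m(s)<\infty\}$, where

$$m(s):=\int_{H_n}|R(\tau)g(\tau,s)|\,d\tau,\qquad\text{and there}\qquad G(s)=-\int_{H_n}R(\tau)g(\tau,s)\,d\tau. \tag{9}$$

Under (N), equation (8) shows that $\int_I|g(\tau,s)|\,ds=\|P'_{\hat\theta}(\tau)\|\le M(\tau)$. In that case, $m$ is integrable by Tonelli's theorem and $E$ has full measure. From here on, we use only (D).

Next, we choose the variation. On $E$, let $d:=\mathcal P_U(\hat\theta-G^T)-\hat\theta$ be the projected gradient step. At each point of $E$, inequality (5) reads:

$$(G+d^T)(v-\hat\theta-d)\ge0,\qquad\forall v\in U. \tag{10}$$

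The choice $v=\hat\theta$ gives $Gd\le-|d|^2$, and in particular $|d|\le|G|\le m$. We set:

$$\eta:=\frac{d}{(1+m)^2}\quad\text{on }E,\qquad\eta:=0\quad\text{on }I\setminus E.$$

Then $|\eta|\le1$, and $m|\eta|\le1$ on $E$. For $0\le\varepsilon\le1$, the control $\hat\theta+\varepsilon\eta$ is admissible, since on $E$ it lies on the segment between $\hat\theta\in U$ and $\hat\theta+d\in U$.

Finally, we differentiate $J$ in this direction. By Lemma 1, the function $\varepsilon\mapsto P_{\hat\theta+\varepsilon\eta}(\tau)$ is differentiable everywhere. By (D) and the mean value theorem, its difference quotients on $[0,1]$ are bounded by $M_\eta(\tau)$. Local minimality, dominated convergence, (8) and (9) now give:

$$\begin{aligned}
0\le\lim_{\varepsilon\downarrow0}\frac{J(\hat\theta+\varepsilon\eta)-J(\hat\theta)}{\varepsilon}
&=-\int_{H_n}\int_ER(\tau)g(\tau,s)\eta(s)\,ds\,d\tau\\
&=\int_EG\eta\,ds\;\le\;-\int_E\frac{|d|^2}{(1+m)^2}\,ds.
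\end{aligned}$$

Fubini's theorem applies here because $\int_Em|\eta|\,ds<\infty$. We conclude that $d=0$ a.e. on $E$, and with $d=0$, inequality (10) is (7). □

### 4.3 Discussion

Of the five stages in Sect. 3, the first and the fourth are replaced by Lemma 1, which applies the adjoint matrix to the true increment. The second is reduced to one derivative in a real variable, and the third disappears.

The fifth stage is replaced by the projection. The single equation $d(s)=0$ gives (7) for all $v\in U$ simultaneously, so neither Lebesgue points nor a countable dense subset of $U$ are needed. This equation also says that $\hat\theta$ is a fixed point of the projected gradient iteration on which the algorithm of [3] is based.

The weight $(1+m)^{-2}$ makes the variation bounded and justifies Fubini's theorem. For this reason, the proof needs no bound on $U$, on $G$ or on the initial values.

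## 5 Example

This section is not needed for the proof. It shows that (D) does not imply the existence of $G$. Under that reading, existence must therefore be understood as implicit in the statement of [3].

Let $n=1$, $I=[0,1]$ and $R\equiv1$, with states and actions in $\mathbb R^2$ and an arbitrary transition density. Let $\rho(\cdot|z_0)$ be Gaussian with mean $z_0$ and unit covariance. The initial state $x_0=(a,c)$ has the density $a^{-2}$ on $[1,\infty)\times[0,1]$. We choose:

$$\sigma(t)=1+\int_0^t\sin(r^2)\,dr,\qquad U=\{(W,b)\},\qquad W=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad b=0.$$

The activation function is smooth, bounded and Lipschitz. The only admissible control $\hat\theta$ is trivially optimal.

The block $y=(y_1,y_2)$ of $z_\tau$ that starts at $x_0$ satisfies $y_1(s)=a+s$, and $y_2$ is bounded uniformly in $x_0$. In this block, $\Phi_\tau$ fixes the second unit vector, and the first row of $f_\theta$ vanishes because $\sigma'(0)=0$. Hence, the only nonzero components of $g$ are those belonging to $W_{21}$, $W_{22}$ and $b_2$. They are:

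$$P_{\hat\theta}(\tau)\,\xi\,\sin\big((a+s)^2\big)\,\big(a+s,\ y_2(s),\ 1\big).$$

Here, $\xi:=(u_0)_2-y_2(1)$ is standard normal and independent of $x_0$. Let $\eta\in L^\infty$ have the $W_{21}$-component $\eta_{21}$. From (8), we get:

$$|P'_{\hat\theta}(\tau)\eta|\le P_{\hat\theta}(\tau)\,|\xi|\,\big(a|\varphi(a)|+C\|\eta\|_\infty\big),\qquad\varphi(a):=\int_0^1\eta_{21}(s)e^{is^2}e^{2ias}\,ds.$$

By Plancherel's theorem, $\varphi\in L^2(\mathbb R)$. The Cauchy–Schwarz inequality gives $\int_1^\infty a^{-1}|\varphi(a)|\,da<\infty$, so (D) holds. On the other hand, the substitution $t=(a+s)^2$ shows for every $s\in I$ that:

$$m(s)\ge\mathbb E|\xi|\int_1^\infty\frac{a+s}{a^2}\,\big|\sin\big((a+s)^2\big)\big|\,da\ge\frac{\mathbb E|\xi|}{2}\int_4^\infty\frac{|\sin t|}{t}\,dt=\infty.$$

Thus, $G(s)$ exists for no $s$.

## 6 Conclusion

We proved the local minimum principle of [3] for an arbitrary closed convex control set and under both readings of its integrability assumption. Beyond the solvability of the ODEs, the proof uses Gronwall's inequality, the mean value theorem, dominated convergence, the Fubini–Tonelli theorem and the Euclidean projection. Optimality enters only along one line segment of controls.

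**Abbreviations**

ODE, Ordinary Differential Equation; RL, Reinforcement Learning.
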